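# How Tight Is an Ellipsoid That No Node Can Improve? Dimension-Free Bounds for the Outer Approximation of the Intersection of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed outer approximation of the intersection of $N$ concentric ellipsoids in $\mathbb R^n$ stops at an ellipsoid that no single node can shrink. This paper determines how much larger that ellipsoid can be than the smallest one containing the intersection. Existing guarantees on the volume ratio grow exponentially with $n$. We prove that the ratio is at most $5^N$, whatever the dimension and the conditioning of the inputs, and that exponential growth in $N$ is unavoidable. For three nodes, the worst ratio is exactly $3/2$ in every dimension $n\ge2$. We also find its exact value in the plane and its asymptotics for large networks, which together fix the order of its logarithm for all $n$ and $N$. As an application, global covariance intersection loses $O(N)$ nats against any conservative linear fusion rule, independently of the size of the state.

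**Index Terms:** Covariance intersection, distributed optimization, ellipsoidal methods, semi-definite relaxation.

## I. Introduction

In sensor fusion and safe control, several agents often need one ellipsoid that summarizes the ellipsoids they hold individually. The ideal summary is the Löwner ellipsoid, the ellipsoid of least volume containing their intersection [1]. Since even testing containment is hard [2], it is usually replaced by the best convex combination of the input quadratic forms.

Sebastián, Aldana-López, Aragüés, Montijano and Sagüés [3] proposed a distributed algorithm to track this surrogate. Each node repeatedly fuses its own input with the estimates of its neighbors. Once the nodes agree, each of them sees only two ellipsoids, and for two ellipsoids the surrogate is exact. Hence, at equilibrium, the common estimate is the true Löwner ellipsoid of what each node sees. This suggests a question: *if no node can improve the common ellipsoid alone, by how much could all the nodes improve it together?*

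In this work, we identify this loss with the worst-case volume gap of the centralized relaxation (Sec. III) and determine its order in all regimes (Sec. IV). The main finding is that it stays bounded as the dimension grows. The proof reduces any dimension to dimension $N-1$ at a cost of $2^{N-1}$ (Sec. V). We then derive guarantees for fusion under unknown correlations (Sec. VI) and give examples that delimit the results (Sec. VII).

## II. Related Work

The relaxation is known as the S-procedure approximation [2], as covariance intersection (CI) [4], and as the outer Löwner-John method [3]. Wang, Shen and Zhu [5] proved that its main formulations are equivalent. It is exact for two ellipsoids [6], [7], while CI is known to be suboptimal for three or more estimates [8]. These works do not quantify the worst loss in volume.

The general guarantees we know of bound a dilation factor. Elementary arguments give volume ratios $N^{n/2}$ and $n^{n/2}$. Nemirovski, Roos and Terlaky [9] proved that semi-definite relaxation loses at most a factor $2\log(2N^2)$ when maximizing a quadratic form over the intersection. By duality, this gives the volume ratio $(2\log(2N^2))^{n/2}$. Their factor is sharp in order, so this route cannot remove the exponential dependence on $n$.

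For intersections of slabs, the volume estimates of Gluskin [10] and Carl and Pajor [11] replace $\log N$ by a multiple of $\log(1+N/n)$. A bounded intersection of slabs requires $N\ge n$, whereas our main concern is $n\gg N$. Our Lemma 3 is Gluskin's Gaussian argument, with Royen's correlation inequality [12] in place of Šidák's. Used alone, it does not give a dimension-free bound. Our lower bound for large networks uses standard random coverings by caps and products of blocks, as in [13], [14].

Finally, systems of few quadratic forms in many variables have special structure. For two forms there is Brickman's convexity theorem [15], which we use for three nodes. Barvinok and Rudelson [16] solve the equations $x^\top A_ix=\operatorname{tr}A_i$ under a spectral condition on the $A_i$. We assume no such condition. Instead, we use a walk orthogonal to the constraint gradients, in the spirit of Beck and Fiala [17].

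## III. Problem statement

**Notation:** $\mathbb S^n_+$ and $\mathbb S^n_{++}$ are the positive semi-definite and positive definite matrices, $\operatorname{co}$ is the convex hull, and $\Pi_W$ is the orthogonal projector onto a subspace $W$. Logarithms are natural. We write $\mathcal E(Q)=\{x:x^\top Qx\le1\}$, whose volume is proportional to $(\det Q)^{-1/2}$. AM–GM is the inequality of arithmetic and geometric means.

Node $i\in\{1,\dots,N\}$ holds $P_i\in\mathbb S^n_{++}$. Let $A_i=P_i^{-1}$ and $\mathcal K=\bigcap_i\mathcal E(A_i)$. We say that $Q\in\mathbb S^n_+$ *covers* $A_1,\dots,A_N$ if
$$x^\top Qx\le\max_i x^\top A_ix\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$
By homogeneity, this means $\mathcal K\subseteq\mathcal E(Q)$. We also use definition (1) for semi-definite $A_i$.

The Löwner ellipsoid of $\mathcal K$ is unique, hence centered. It equals $\mathcal E(Q^\circ)$, where $Q^\circ$ is the covering matrix of largest determinant. With the volume criterion, the target of [3] is instead
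$$Q^*=\arg\max\{\det Q:\ Q\in\operatorname{co}\{A_1,\dots,A_N\}\}.$$
For constant inputs, the update in [3] at node $i$, with closed neighborhood $\mathcal N_i$, reads
$$Q_i[k]=\arg\max\big\{\det Q:\ Q\in\operatorname{co}\big(\{A_i\}\cup\{Q_j[k-1]\}_{j\in\mathcal N_i}\big)\big\}.\tag{2}$$

We call a covering matrix $Q\succ0$ an *equilibrium* if $\mathcal E(Q)$ is the Löwner ellipsoid of $\mathcal E(Q)\cap\mathcal E(A_i)$ for every $i$. Lemma 1 shows that these are the covering consensus values left unchanged by (2), and that $Q^*$ is the equilibrium of largest volume. The question therefore asks for
$$\rho(n,N)=\sup_{P_1,\dots,P_N}\frac{\operatorname{vol}\mathcal E(Q^*)}{\operatorname{vol}\mathcal E(Q^\circ)}.$$
We also write $\kappa(n,N)=\rho(n,N)^{2/n}$. The ratio is $1$ if $n=1$ or $N\le2$. No convergence property of (2) is used below.

## IV. Tightness of the Distributed Outer Ellipsoid

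**Theorem 1.** *Let $n\ge2$ and $N\ge3$. The following hold.*

1. *(Dimension independence)*
$$(3/2)^{\min\{\lfloor n/2\rfloor,\lfloor N/3\rfloor\}}\le\rho(n,N)\le2^{N-1}\rho(N-1,N)\le5^N.$$
2. *(Exact values) $\rho(n,3)=3/2$ and $\rho(2,N)=1+\cos(\pi/N)$.*
3. *(Large networks) As $N/n\to\infty$, uniformly in $n$,*
$$\rho(n,N)^{2/n}=(1+o(1))\,n\big(1-(n/N)^{2/n}\big).$$

*Consequently, up to absolute constant factors,*
$$\log\rho(n,N)\asymp\min\{N,\ n\log\log(3+N/n),\ n\log n\}.\tag{3}$$

The proof occupies Section V. *Dimension independence* says that each node costs at most a constant factor in total volume. For a fixed network, the ratio between the geometric means of the semi-axes is thus $1+O(N/n)$, so the relaxation becomes exact in this sense as the state grows.

The *exact values* show that three nodes never exceed the optimal volume by more than 50%. In *large networks*, $\kappa$ is asymptotic to $2\log(N/n)$ while $\log(N/n)\ll n$, and it saturates at $n$ when $\log(N/n)\gg n$.

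**Remark 1.** The theorem gives a certificate at any instant, also for time-varying inputs. For an estimate $Q\succ0$, let $\eta=\max_j\operatorname{tr}(Q^{-1}A_j)/n$. By AM–GM, $\det(Q^{-1}Q^*)\le\eta^n$, so
$$\operatorname{vol}\mathcal E(Q)\le5^N\eta^{n/2}\operatorname{vol}\mathcal E(Q^\circ).$$

## V. Tightness analysis

We first put the problem in normal form (Sec. V-A). We then prove item 2 (Sec. V-B), item 1 (Sec. V-C) and item 3 (Sec. V-D).

### A. Auxiliary results

Call a tuple $(Q;A_1,\dots,A_N)$ of matrices in $\mathbb S^n_+$ *admissible* if (1) holds and $\operatorname{tr}A_i\le n$ for all $i$. Such a tuple has $Q\preceq nI$. By adding multiples of $I$ to the $A_i$, we may always assume $\operatorname{tr}A_i=n$.

The trace condition in the next lemma is the classical optimality condition of Kiefer and Wolfowitz [18].

**Lemma 1.**

1. *A covering $Q\succ0$ is an equilibrium if and only if consensus at $Q$ is fixed by (2), and if and only if $\operatorname{tr}(Q^{-1}A_i)\le n$ for all $i$.*
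2. *$Q^*$ is an equilibrium, and no equilibrium has larger volume.*
3. *$\rho(n,N)^2$ is the supremum of $\det Q$ over admissible tuples.*

*Proof.* Yuan's lemma [7] states that if the maximum of two quadratic forms is everywhere nonnegative, then some convex combination of them is positive semi-definite. Hence $Q'$ covers the pair $Q,A_i$ exactly when $Q'\preceq(1-s)Q+sA_i$ for some $s\in[0,1]$. The first two conditions of item 1 therefore both say that $s=0$ maximizes $\log\det((1-s)Q+sA_i)$ for every $i$. This function is concave, and its derivative at $0$ is $\operatorname{tr}(Q^{-1}A_i)-n$.

For item 2, $Q^*$ has this maximizing property by definition. Any equilibrium $Q$ satisfies $\operatorname{tr}(Q^{-1}Q^*)\le n$, so $\det Q^*\le\det Q$ by AM–GM.

For item 3, given any inputs, change coordinates so that $Q^*=I$. Then $(Q^\circ;A_1,\dots,A_N)$ is admissible, and the squared volume ratio is $\det Q^\circ$. Conversely, given an admissible tuple, use the inputs $A_i+\varepsilon I$. They satisfy $\det Q^\circ\ge\det Q$ and, by AM–GM, $\det Q^*\le(1+\varepsilon)^n$. Let $\varepsilon\to0$. ∎

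**Lemma 2.**

1. *$\rho$ is nondecreasing in each argument.*
2. *$\rho(n_1+n_2,N_1+N_2)\ge\rho(n_1,N_1)\rho(n_2,N_2)$.*
3. *For any $Q\in\mathbb S^m_{++}$ and $A_1,\dots,A_N\in\mathbb S^m_+$, there is $y\in\mathbb R^m$ with*
$$y^\top Qy=\frac{m(\det Q)^{1/m}}{\kappa(m,N)},\qquad y^\top A_iy\le\operatorname{tr}A_i\quad\text{for all }i.$$

*Proof.* Repeating an input preserves admissibility, and so does replacing every matrix $M$ by $M\oplus1$. This gives item 1.

For item 2, take admissible tuples $(Q;A_i)$ and $(Q';A'_j)$, and let $n=n_1+n_2$. The matrices $\frac n{n_1}A_i\oplus0$ and $0\oplus\frac n{n_2}A'_j$ have trace at most $n$. They are covered by $Q\oplus Q'$, because $a+b\le\max\{\frac n{n_1}a,\frac n{n_2}b\}$.

For item 3, let $\tilde A_i=mA_i/\operatorname{tr}A_i$, with $\tilde A_i=0$ if $A_i=0$. Let $c$ be the minimum of $\max_ix^\top\tilde A_ix$ subject to $x^\top Qx=1$. Then $(cQ;\tilde A_1,\dots,\tilde A_N)$ is admissible, so $c(\det Q)^{1/m}\le\kappa(m,N)$. Scale a minimizer to obtain $y$ with the stated value of $y^\top Qy$. Then $y^\top\tilde A_iy\le c\,y^\top Qy\le m$ for all $i$. ∎

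Next, let $g$ be a standard Gaussian vector. Let $p(u)$ be the infimum of $\Pr(g^\top Ag\le u)$ over all dimensions and all $A\succeq0$ with $\operatorname{tr}A\le1$. We use two published results:

- The Gaussian measure of an intersection of closed, origin-symmetric convex sets is at least the product of their measures (Royen [12]).
- For $u\ge1.54$, $p(u)=\Pr(\chi_1^2\le u)$ (Székely and Bakirov [19]). In particular, $p(2)>0.84$.

Put $\tau(t)=(te^{1-t})^{1/2}$, which increases strictly from $0$ to $1$ on $[0,1]$.

**Lemma 3.** *If $u>0$, $t\in(0,1]$ and $\tau(t)^n\le p(u)^N$, then $\kappa(n,N)\le u/t$. Moreover, $p(u)\ge1-\tau(u)$ for $u\ge1$.*

*Proof.* Suppose an admissible tuple has $G=(\det Q)^{1/n}>u/t$. Each event $\{g^\top A_ig\le nu\}$ has probability at least $p(u)$. Apply Royen's inequality with (1), then Markov's inequality, then Minkowski's determinant inequality. For $s\ge0$ this gives
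$$p(u)^N\le\Pr(g^\top Qg\le nu)\le\frac{e^{snu/2}}{\det(I+sQ)^{1/2}}\le\Big(\frac{e^{su}}{1+sG}\Big)^{n/2}.$$
For $s=1/u-1/G$, the right side is $\tau(u/G)^n<\tau(t)^n$, a contradiction.

If $A\succeq0$, $\operatorname{tr}A\le1$ and $0\le s<1$, then $\det(I-sA)\ge1-s$. Hence $\Pr(g^\top Ag>u)\le e^{-su/2}(1-s)^{-1/2}$. Take $s=1-1/u$. ∎

### B. Planar inputs and three nodes

**Proof of item 2.** First let $n=2$, and take an admissible tuple with $\operatorname{tr}A_i=2$. For $x=(\cos\phi,\sin\phi)$ and $w=(\cos2\phi,\sin2\phi)$, write
$$x^\top A_ix=1+b_i^\top w,\qquad x^\top Qx=q+c^\top w.$$
Here $\|b_i\|\le1$ and $\det Q=q^2-\|c\|^2\le q^2$, so it suffices to bound $q$.

Suppose $q>1$. In terms of support functions, (1) says that the disc of center $c$ and radius $q-1$ lies in the polygon $\operatorname{co}\{b_i\}$. This polygon has $m$ vertices, with $3\le m\le N$, and lies in the unit disc. Regular polygons minimize area among $m$-gons containing a disc and maximize it among $m$-gons inside a disc [20]. Therefore
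$$m(q-1)^2\tan(\pi/m)\le m\sin(\pi/m)\cos(\pi/m),$$
and $q\le1+\cos(\pi/N)$. Equality holds for the vertices $b_i$ of a regular $N$-gon on the unit circle and $Q=(1+\cos(\pi/N))I$. In particular, $\rho(2,3)=3/2$.

Now let $N=3$ and $n\ge3$. By monotonicity, it suffices to prove $\rho(n,3)\le\rho(n-1,3)$. Take an admissible tuple with $Q\succ0$ and $\operatorname{tr}A_i=n$.

Brickman's theorem [15] states that, for $n\ge3$, the image of the unit sphere under a pair of real quadratic forms is convex. The matrices $A_1-A_3$ and $A_2-A_3$ are traceless, so the images of an orthonormal basis under this pair average to zero. Hence there is a unit vector $v$ with $v^\top A_iv=a$ for all three $i$. By (1), $v^\top Qv\le a$.

Let $Q',A_i'$ be the restrictions of the forms to $v^\perp$. Then $Q'\succ0$ covers the $A_i'$, which have trace $n-a$, so $a<n$. Multiplying all of them by $(n-1)/(n-a)$ gives an admissible tuple in dimension $n-1$. Fischer's determinant inequality and AM–GM yield
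$$\det Q\le(v^\top Qv)\det Q'\le a\Big(\frac{n-a}{n-1}\Big)^{n-1}\rho(n-1,3)^2\le\rho(n-1,3)^2.\qquad∎$$

### C. Arbitrary dimension

With four or more inputs, there may be no direction in which they all agree. The next lemma instead makes their *cross terms* agree, which is a linear condition. Throughout this subsection, $r=N-1$.

**Lemma 4.** *Let $Q$, with eigenvalues $q_1\ge\dots\ge q_n\ge0$, cover $A_1,\dots,A_N\in\mathbb S^n_+$. For every $y\in\mathbb R^n$ and every subspace $W$ of dimension $m\ge r$,*
$$y^\top Qy+\sum_{j>n-m+r}q_j\le\max_i\big(y^\top A_iy+\operatorname{tr}(A_i\Pi_W)\big).$$

*Proof.* Put $B_i=A_i-Q$ and $x_0=y$. For $s=1,\dots,m-r$, choose a unit vector $v_s\in W$, orthogonal to $v_1,\dots,v_{s-1}$, such that
$$v_s^\top B_1x_{s-1}=\dots=v_s^\top B_Nx_{s-1}.$$
This is possible because there are only $(s-1)+r<m$ homogeneous linear conditions. Choose the sign of $v_s$ so that the common value is nonpositive, and set $x_s=x_{s-1}+v_s$.

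The final point $x=x_{m-r}$ satisfies
$$x^\top B_ix\le y^\top B_iy+\sum_sv_s^\top B_iv_s\qquad\text{for every }i.$$
By (1), the left side is nonnegative for some $i$. For that index,
$$y^\top Qy+\sum_sv_s^\top Qv_s\le y^\top A_iy+\sum_sv_s^\top A_iv_s\le y^\top A_iy+\operatorname{tr}(A_i\Pi_W).$$
Since the $v_s$ are orthonormal, $\sum_sv_s^\top Qv_s$ is at least the sum of the $m-r$ smallest eigenvalues of $Q$. ∎

The walk gives no information on the $r$ largest eigenvalues. We recover them through the choice of the starting point $y$.

**Proof of item 1.** The lower bound follows from $\rho(2,3)=3/2$ and Lemma 2.

For the middle inequality, monotonicity lets us assume $n\ge2r$. Take an admissible tuple with $Q\succ0$. Lemma 4 with $y=0$ and $W=\mathbb R^n$ gives
$$\sum_{j>r}q_j\le n.\tag{4}$$

Let $V$ be spanned by orthonormal eigenvectors for $q_1,\dots,q_r$. Put $G=(q_1\cdots q_r)^{1/r}$ and $\kappa=\kappa(r,N)$. Item 3 of Lemma 2, applied to the restrictions to $V$, gives $y\in V$ with
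$$y^\top Qy=rG/\kappa,\qquad y^\top A_iy\le\operatorname{tr}(A_i\Pi_V)\quad\text{for all }i.$$
Apply Lemma 4 with this $y$ and $W=V^\perp$. Since $\Pi_V+\Pi_W=I$,
$$\frac{rG}{\kappa}+\sum_{j>2r}q_j\le n.\tag{5}$$

Averaging (4) and (5) gives
$$r\,\frac{G}{2\kappa}+\sum_{r<j\le2r}\frac{q_j}2+\sum_{j>2r}q_j\le n.$$
The left side is a sum of $n$ positive numbers, of which the first $r$ equal $G/(2\kappa)$. Their product is $\det Q/(4\kappa)^r$, and by AM–GM it is at most $1$. Thus $\det Q\le4^r\rho(r,N)^2$, which proves $\rho(n,N)\le2^r\rho(r,N)$.

Finally, $\tau(1/3)<0.81<p(2)$, so Lemma 3 gives $\kappa(N,N)\le6$. Therefore
$$2^{N-1}\rho(N-1,N)\le2^{N-1}6^{N/2}<5^N.\qquad∎$$

### D. Large networks

Let $L=\log(N/n)$ and $\psi(n,L)=n(1-e^{-2L/n})$. Item 3 claims that $\kappa(n,N)\sim\psi(n,L)$. All limits below are for $L\to\infty$ and are uniform in the dimension. We use three elementary facts:

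- $\psi(n,L)\ge2(1-e^{-L})$ for $n\ge2$.
- $\psi(n,L)\sim2L$ if $n\ge L^2$.
- $\psi(n,L')\sim\psi(n,L)$ if $L'\sim L$, since $\psi(n,\cdot)$ is concave, increasing and zero at $0$.

**Lemma 5.** *If $\theta$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and $0\le s<1$, then*
$$\frac{(1-s)^{(d-1)/2}}{2d}\le\Pr(\theta_1^2\ge s)\le(1-s)^{(d-1)/2}.$$

*Proof.* With $a=(d-1)/2$, the variable $1-\theta_1^2$ has the $\mathrm{Beta}(a,1/2)$ law. The probability therefore equals
$$\frac{(1-s)^a}{\mathrm B(a,1/2)}\int_0^1z^{a-1}\big(1-(1-s)z\big)^{-1/2}dz.$$
The integral lies between $1/a$ and $\mathrm B(a,1/2)$, and $a\,\mathrm B(a,1/2)\le\pi a\le2d$. ∎

**Proof of item 3.** We distinguish four cases.

*1) Upper bound for $n\ge L^2$.* Take $u=2L+4\log L$, so that $e^L\tau(u)=\sqrt{eu}/L^2\to0$. Define $t\in(0,1]$ by $\tau(t)=1-e^L\tau(u)$. Then $t\to1$. Bernoulli's inequality gives $\tau(t)\le(1-\tau(u))^{N/n}\le p(u)^{N/n}$. By Lemma 3, $\kappa\le u/t\sim2L$.

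*2) Upper bound for $n<L^2$.* Take an admissible tuple with $\operatorname{tr}A_i=n$, and let $\theta$ be uniform on the unit sphere. Each $Z_i=\theta^\top A_i\theta/n$ is a convex combination of variables distributed as $\theta_1^2$. Convexity and Lemma 5 give
$$\mathbb E(Z_i-s)_+\le\mathbb E(\theta_1^2-s)_+\le(1-s)^{(n+1)/2}\le(1-s)^{n/2}.$$
Therefore
$$(\det Q)^{1/n}\le\frac{\operatorname{tr}Q}{n}=\mathbb E\,\theta^\top Q\theta\le n\,\mathbb E\max_iZ_i\le ns+nN(1-s)^{n/2}.$$
Choose $s=1-e^{-2L'/n}$ with $L'=L+5\log L$. The right side becomes $\psi(n,L')+n^2L^{-5}\le\psi(n,L')+1/L$, as required.

*3) Lower bound for $n\le L^3$.* Let $M=\lfloor e^L\rfloor\le N$. We prove the stronger statement
$$\kappa(d,M)\ge(1-o(1))\psi(d,L)\qquad\text{for }2\le d\le L^3.\tag{6}$$
Put $L'=L-8\log L$ and $s=1-e^{-2L'/d}$. Draw independent uniform unit vectors $u_1,\dots,u_M\in\mathbb R^d$. By Lemma 5, a fixed unit vector $x$ satisfies $(u_i^\top x)^2<s$ for all $i$ with probability at most
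$$\exp\big(-Me^{-L'}/(2d)\big)\le e^{-L^5/4}.$$

The sphere has an $L^{-2}$-net with at most $(3L^2)^d\le\exp(L^3\log(3L^2))$ points. For large $L$, a union bound gives a choice of the $u_i$ for which no point of the net fails. Every unit vector $x$ then satisfies
$$\max_i\sqrt d\,|u_i^\top x|\ge\sqrt{ds}-\sqrt d\,L^{-2}\ge\sqrt{\psi(d,L')}-L^{-1/2}=:h>0.$$
Thus $(h^2I;\,du_1u_1^\top,\dots,du_Mu_M^\top)$ is admissible, which proves (6).

*4) Lower bound for $n>L^3$.* Let $d=\lceil L^2\rceil$ and $b=\lfloor n/d\rfloor$. Then $bM\le N$ and $bd/n\ge1-2/L$. Lemma 2 and (6) give
$$\kappa(n,N)\ge\kappa(d,M)^{bd/n}\ge\big((2-o(1))L\big)^{1-2/L}\sim2L.\qquad∎$$

**Proof of (3).** We have $\frac12\min\{n,2L\}\le\psi(n,L)\le\min\{n,2L\}$ for $L>0$. By item 3 there is an absolute $L_0\ge2$ such that, for $L\ge L_0$, both $\kappa\ge3/2$ and $\kappa\asymp\min\{n,2L\}$. In this range $\log\rho\asymp n\log\min\{n,2L\}$, which is the order in (3). For $L<L_0$ we have $n>e^{-L_0}N$. Item 1 then gives $\log\rho\asymp N$, and the minimum in (3) also has order $N$. ∎

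## VI. Application: fusion under unknown correlations

The filter in [3] uses $(Q^*)^{-1}$ as a bound on the fused covariance. We compare it with all conservative linear rules. Such a rule consists of gains $K_i$ with $\sum_iK_i=I$ and a matrix $B\succ0$. It must satisfy $\operatorname{cov}(\sum_iK_ie_i)\preceq B$ for all jointly Gaussian errors with $\operatorname{cov}(e_i)=P_i$.

**Proposition 1.** *Every conservative linear rule satisfies*
$$\tfrac12\log\det(Q^*)^{-1}-\tfrac12\log\det B\le\log\rho(n,N).$$
*Thus the Gaussian entropy lost by global CI is at most $N\log5$, and at most $\log(3/2)$ for three estimates.*

*Proof.* It suffices to show that $B^{-1}$ covers the inputs. This fact is known in the CI literature, and we include the argument.

Fix $x\in\mathcal K$, and put $c=B^{-1}x$ and $z_i=P_i^{1/2}K_i^\top c$. Choose orthogonal matrices $O_i$ such that all $O_i^\top z_i$ are nonnegative multiples of one unit vector. The errors $e_i=P_i^{1/2}O_ig$ show that $c^\top Bc\ge(\sum_i\|z_i\|)^2$. On the other hand,
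$$c^\top x=\sum_iz_i^\top P_i^{-1/2}x\le\sum_i\|z_i\|.$$
Hence $(x^\top B^{-1}x)^2\le x^\top B^{-1}x$, so $x\in\mathcal E(B^{-1})$. ∎

The volume bound also controls the shape of the fused ellipsoid.

**Proposition 2.** *The eigenvalues $\mu_j$ of $(Q^\circ)^{-1}Q^*$ satisfy*
$$\sum_j(\mu_j-1-\log\mu_j)\le2N\log5.$$
*In particular, for $0<\varepsilon<1$, only $O(N/\varepsilon^2)$ of them lie outside $[1-\varepsilon,1+\varepsilon]$.*

*Proof.* The covering matrices form a convex set that contains $Q^*$, and $Q^\circ$ maximizes $\log\det$ over it. Differentiating toward $Q^*$ gives $\sum_j\mu_j\le n$. Theorem 1 gives $-\sum_j\log\mu_j\le2N\log5$. Each summand in the statement is nonnegative, and it is at least $\varepsilon^2/4$ when $|\mu_j-1|\ge\varepsilon$. ∎

The algorithm of [3] admits other size criteria. Under its assumption $\underline pI\preceq P_i\preceq\overline pI$, Lemma 4 applies to these as well.

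**Proposition 3.** *Let $f$ be convex, differentiable and nonincreasing with respect to $\preceq$ on $\mathbb S^n_{++}$. Let $Q_f$ minimize $f$ over $\operatorname{co}\{A_i\}$, and put $X=-\nabla f(Q_f)\succeq0$. Every covering $Q\succ0$ satisfies*
$$f(Q_f)-f(Q)\le(N-1)\|X\|_{\rm op}/\underline p.$$
*For $f(Q)=\operatorname{tr}Q^{-1}$, the right side is at most $(N-1)\overline p^{\,2}/\underline p$, independently of $n$.*

*Proof.* Optimality gives $\operatorname{tr}(XA_i)\le\operatorname{tr}(XQ_f)$. The matrix $X^{1/2}QX^{1/2}$ covers the matrices $X^{1/2}A_iX^{1/2}$, so its eigenvalues are at most $\|X\|_{\rm op}/\underline p$. Lemma 4 with $y=0$ and $W=\mathbb R^n$ gives
$$\operatorname{tr}(XQ)\le\operatorname{tr}(XQ_f)+(N-1)\|X\|_{\rm op}/\underline p.$$
If $n<N-1$, this inequality follows directly from the eigenvalue bound. By convexity, $f(Q_f)-f(Q)\le\operatorname{tr}(X(Q-Q_f))$. For the trace criterion, $X=Q_f^{-2}\preceq\overline p^{\,2}I$. ∎

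## VII. Illustrative examples

### A. Three nodes

Let $u_1,u_2,u_3$ be planar unit vectors at angles $0$, $\pi/3$ and $2\pi/3$, and let $A_i=2u_iu_i^\top+\varepsilon I$. Then $Q^*=(1+\varepsilon)I$, while $(3/2+\varepsilon)I$ covers the inputs. As $\varepsilon\to0$, the intersection tends to a regular hexagon and the volume ratio tends to $3/2$. By Theorem 1, no three-node instance in any dimension is worse.

### B. Four nodes

For four nodes, the worst case is no longer planar. Identify $\mathbb R^4$ with $\mathbb C^2$. Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices, and let $b_1,\dots,b_4\in\mathbb R^3$ be the unit vertices of a regular tetrahedron. The forms $A_i=I+b_i\cdot\sigma$ are positive semi-definite and have real trace $4$.

For a unit $x$, we have $x^\dagger A_ix=1+b_i^\top w$, where $w=(x^\dagger\sigma_jx)_j$ is a unit vector. The tetrahedron has inradius $1/3$, so $\frac43I$ covers these forms. Hence
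$$\rho(4,4)\ge16/9>1+\cos(\pi/4)=\rho(2,4).$$

### C. Inputs that are not ellipsoids

Dimension independence fails for general symmetric convex inputs, even with two nodes. By Kashin's theorem [21], there are an absolute constant $C$ and, for every $n$, two rotated unit $\ell_1$ balls whose intersection lies in the Euclidean ball of radius $C/\sqrt n$. The Euclidean unit ball is the Löwner ellipsoid of each input, so neither node can improve it. Together, they can reduce its volume by a factor of at least $(\sqrt n/C)^n$.

## VIII. Conclusions

An outer ellipsoid that none of $N$ nodes can improve has at most $5^N$ times the optimal volume, in any dimension. The same guarantee holds for the centralized relaxation and for global covariance intersection. We determined the order of the logarithmic loss for all $n$ and $N$, and the exact loss for three nodes and for planar inputs. The base $5$ is not claimed to be optimal: the four-node example and Lemma 2 show only that it cannot be lowered below $2/\sqrt3$. The best base, and the exact worst case for four nodes, remain open.
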